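\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\well}{\textsc{well}}

\title{\bf A Short Proof of Mean Square Rates for Nested Nonparametric Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
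A nested nonparametric instrumental variable regression (nested NPIV) solves an ill posed equation whose right hand side comes from another ill posed equation. Meza and Singh derived mean square rates for its adversarial estimators, and showed that ill posedness does not compound under a condition they call relative well posedness. Their proof solves for the bias of a coupled Tikhonov problem and controls it through fourteen operator norm bounds. We give a short proof that never solves for the bias. It compares the objective at the estimator with the objective at the truth, and uses relative well posedness once, in a triangle inequality. The same rates follow without their relative completeness condition, their relative alignment condition, or their third source condition. We also show that a complexity condition used in their proof, but missing from their statement, cannot be dropped.
\end{abstract}

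\section{Introduction and related work}\label{sec:intro}

When proxies are used to adjust for unobserved confounding, mediated and time varying treatment effects are identified through a pair of conditional moment restrictions \citep{dukes2023,ying2023}:
\begin{equation}\label{eq:model}
\E\{g_0(A)|C'\}=\E(Y|C'),\qquad \E\{h_0(B)|C\}=\E\{g_0(A)|C\}.
\end{equation}
The function $g_0$ is an NPIV, and $h_0$ is a nested NPIV. An error in $g_0$, already amplified by the first inversion, may be amplified again by the second.

\citet{meza2025}, henceforth MS, give mean square rates for $h_0$ over general function spaces. Their Theorem~1 concerns a sequential estimator, whose rate suffers from both inversions. Their Theorem~2 is the stronger and harder result: under relative well posedness, a simultaneous estimator suffers only from the worse of the two. We ask how much of its proof is needed.

\textbf{Contributions.} Our main contribution is a short, self-contained proof of Theorem~2 of MS. The original argument, in their Appendices~D and~E, has sixteen lemmas. It introduces a population Tikhonov solution, eliminates variables in its first order conditions, and reduces the bias to fourteen operator norm bounds. Verifying those bounds takes a factorization of one operator through another and a differential equation for a singular value.

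Our argument has three lemmas, each about a single inverse problem. Up to constant factors and sampling error, the estimator minimizes a squared distance $\Delta^2$ to the truth, plus two inner products that come from expanding the ridge penalties. By interpolation, each inner product is a small multiple of $\Delta$, provided that $\Delta$ controls the corresponding projected error. For $g_0$ this is automatic. For $h_0$ it follows from relative well posedness and the triangle inequality. The same three lemmas give the sequential rates.

The shorter proof gives a stronger theorem. It removes three assumptions, allows misspecified function spaces, and makes the dependence on relative well posedness explicit. It also leads to two corrections, described in Section~\ref{sec:compare}.

\textbf{Related work.} The estimators, the rates, and the notion of relative well posedness are due to MS, who build on the series analysis of \citet{ai2007}. We know of no other proof of their Theorem~2. Their split into bias and variance follows the analysis of NPIV by \citet{bennett2023}; see also \citet{liao2020}. For a single equation, \citet{tan2026} bound the mean square error in terms of an observed discrepancy, in order to tune the penalty.

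Comparing a Tikhonov minimizer directly with the truth, then bounding the resulting inner product, is a classical method for deterministic inverse problems \citep{engl1989,hofmann2007,hofmann2010}. The inequality we use is the homogeneous variational inequality of \citet[Lemma~2]{andreev2015}, whose Lemma~7 is the one equation, known operator version of our comparison. Variational arguments were brought to instrumental regression by \citet{grasmair2013} and \citet{dunker2014}. Our treatment of the adversary follows \citet{dikkala2020}, \citet{bennett2023}, and MS. Our concentration lemma is standard \citep{wainwright2019,foster2023}. What we add is the observation that these tools settle the coupled problem, once relative well posedness is read as an inequality between norms.

\textbf{Structure.} Section~\ref{sec:algo} recalls the estimators. Section~\ref{sec:rate} states the rates and compares hypotheses. Section~\ref{sec:discussion} concludes. Appendix~\ref{sec:tools} proves the three lemmas, and Appendices~\ref{sec:proof1} and~\ref{sec:proof2} deduce the two theorems, independently of each other. Appendix~\ref{sec:rest} proves the remaining claims.

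\section{Sequential and simultaneous estimators}\label{sec:algo}

We observe $n\geq 3$ independent copies of $W=(Y,A,B,C,C')$, and write $\E_n$ for the sample average. The expectation $\E$, norm $\|\cdot\|$, and inner product $\langle\cdot,\cdot\rangle$ of functions of $W$ refer to a fresh observation. We suppress arguments when they are clear. Define the linear contractions
$$
Sg=\E\{g(A)|C'\},\qquad T_hh=\E\{h(B)|C\},\qquad T_gg=-\E\{g(A)|C\},
$$
and let $T(h,g)=T_hh+T_gg$. The targets $(g_0,h_0)$ are the minimal norm solutions of \eqref{eq:model}, which are assumed to exist.

The estimators search over spaces $\G$ and $\HH$ of functions of $A$ and $B$. The adversary searches over spaces $\F'$ and $\F$ of functions of $C'$ and $C$. These functions and $Y$ are bounded by one in absolute value; another finite bound would change only the constants. No space needs to be convex. We assume that suprema are measurable and that the minima below are attained. The adversarial losses are
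$$
L'(g)=\sup_{f'\in\F'}\E_n\{2(g-Y)f'-(f')^2\},\qquad
L(g,h)=\sup_{f\in\F}\E_n\{2(h-g)f-f^2\}.
$$

\begin{algorithm}[Sequential estimator of MS]\label{algo:seq}
Take $\mu>0$ and any $\hat g\in\G$, possibly computed from the same sample. Let $\hat h$ minimize $L(\hat g,h)+\mu\E_n(h^2)$ over $\HH$.
\end{algorithm}

\begin{algorithm}[Simultaneous estimator of MS]\label{algo:sim}
Take $\mu',\mu>0$. Let $(\hat g,\hat h)$ minimize $L'(g)+L(g,h)+\mu'\E_n(g^2)+\mu\E_n(h^2)$ over $g\in\G$ and $h\in\HH$.
\end{algorithm}

\section{Main result: Rates by direct comparison}\label{sec:rate}

Assumptions and theorems are numbered as in MS. Fix $\zeta\in(0,1)$. We write $x\lesssim y$ for $x=O(y)$. The constants in our theorems depend only on those implicit in $\mu,\mu'=O(1)$ and in Assumption~\ref{a:critical}.

\subsection{Rates for the sequential estimator}

\textbf{Complexity: Critical radius.} For a space $\Q$ of functions of $W$ and independent random signs $\epsilon_i$, let
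$$
\mathcal R_n(\Q,\delta)=\E\Big\{\sup_{q\in\Q:\|q\|\leq\delta}\frac1n\sum_{i=1}^n\epsilon_iq(W_i)\Big\},\qquad
\textsc{star}(\Q)=\{cq:q\in\Q,\ c\in[0,1]\}.
$$
As in MS, $\HH\times\F$ denotes the space of pointwise products $hf$, and similarly for other pairs.

\begin{assumption}[Critical radius]\label{a:critical}
For the space $\Q$, $\mathcal R_n\{\textsc{star}(\Q),\delta_n\}\leq\delta_n^2$, where $n\delta_n^2\gtrsim\ln\ln(n)+\ln(1/\zeta)$.
\end{assumption}

The first inequality holds for any upper bound $\delta_n$ on the critical radius of $\Q$. We do not need a polynomial rate for $\delta_n$.

\textbf{Smoothness: Source and closedness conditions.} Throughout, $b=\min(\beta_h,1)$.

\begin{assumption}[Source]\label{a:source}
$h_0=(T_h^*T_h)^{\beta_h/2}w_h$, where $\beta_h>0$ and $\|w_h\|<\infty$.
\end{assumption}

\begin{assumption}[Closedness]\label{a:closed}
$\F$ contains $T(h-h_0,g-g_0)$ whenever $g\in\G$ and $h\in\HH$.
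\end{assumption}

We measure error by $D(h)^2=\|T_h(h-h_0)\|^2+\mu\|h-h_0\|^2$.

\begin{theorem}[Bound for Algorithm~\ref{algo:seq}]\label{thm:seq}
Let $g_0\in\G$. Let Assumption~\ref{a:critical} hold for $\F$, $\G-g_0$, $\HH$, and $\HH\times\F$, and let Assumptions~\ref{a:source} and~\ref{a:closed} hold. With probability at least $1-\zeta$, for all $\mu=O(1)$,
$$
D(\hat h)^2\lesssim R_n+\inf_{h\in\HH}D(h)^2,\qquad R_n=\mu^{1+b}\|w_h\|^2+\delta_n^2+\|\hat g-g_0\|^2.
$$
In particular, if $h_0\in\HH$ then $\|T_h(\hat h-h_0)\|^2=O(R_n)$ and $\|\hat h-h_0\|^2=O(R_n/\mu)$.
\end{theorem}

\subsection{Rates for the simultaneous estimator}

The first equation needs its own source and closedness conditions. Throughout, $a=\min(\beta_g',1)$.

\begin{assumption}[Source]\label{a:source2}
$g_0=(S^*S)^{\beta_g'/2}w_g'$, where $\beta_g'>0$ and $\|w_g'\|<\infty$.
\end{assumption}

\begin{assumption}[Closedness]\label{a:closed2}
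$\F'$ contains $S(g-g_0)$ whenever $g\in\G$.
\end{assumption}

\textbf{Coupling: Relative well posedness.} The two equations interact through one number,
$$
\kappa=\|(S^*S+\mu'I)^{-1}T_g^*T_g\|_{\op}^{1/2}.
$$
It always satisfies $\kappa^2\leq1/\mu'$. The key condition of MS is that it stays bounded.

\begin{assumption}[Relative well posedness]\label{a:posed}
$\kappa=O(1)$.
\end{assumption}

We keep $\kappa$ explicit, and collect the four errors of interest in one distance:
$$
\Delta(g,h)^2=\|S(g-g_0)\|^2+\|T(h-h_0,g-g_0)\|^2+\mu'\|g-g_0\|^2+\mu\|h-h_0\|^2.
$$

\begin{theorem}[Bound for Algorithm~\ref{algo:sim}]\label{thm:sim}
Let Assumption~\ref{a:critical} hold for $\F$, $\F'$, $\G$, $\HH$, $\HH\times\F$, $\G\times\F$, and $\G\times\F'$, and let Assumptions~\ref{a:source} through~\ref{a:closed2} hold. With probability at least $1-\zeta$, for all $\mu',\mu=O(1)$,
$$
\Delta(\hat g,\hat h)^2\lesssim R_n+\inf_{g\in\G,h\in\HH}\Delta(g,h)^2,
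$$
where $R_n=(1+\kappa)^{2b}\mu^{1+b}\|w_h\|^2+(\mu')^{1+a}\|w_g'\|^2+\delta_n^2$. In particular, if $g_0\in\G$ and $h_0\in\HH$ then
\begin{align*}
\|S(\hat g-g_0)\|^2&=O(R_n), & \|\hat g-g_0\|^2&=O(R_n/\mu'),\\
\|T(\hat h-h_0,\hat g-g_0)\|^2&=O(R_n), & \|\hat h-h_0\|^2&=O(R_n/\mu).
\end{align*}
\end{theorem}

Under Assumption~\ref{a:posed} and with $\mu'=\mu$,
$$
R_n\lesssim\mu^{\min(\beta_h+1,2)}\|w_h\|^2+\mu^{\min(\beta_g'+1,2)}\|w_g'\|^2+\delta_n^2.
$$
Thus we obtain all four conclusions of Theorem~2 of MS, with one of their three bias terms deleted. To state the optimized rates, let $\well(\beta)=\min(\beta,1)/\{1+\min(\beta,1)\}$.

\begin{corollary}[Rates for Algorithm~\ref{algo:sim}]\label{cor:rates}
In Theorem~\ref{thm:sim}, let $g_0\in\G$, $h_0\in\HH$, $\delta_n\leq1$, and $\|w_g'\|,\|w_h\|=O(1)$. The following hold with probability at least $1-\zeta$.
\begin{enumerate}
\item Under Assumption~\ref{a:posed}, the choice $\mu'=\mu=\delta_n^{2/\{1+\min(a,b)\}}$ gives
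$$
\|T_h(\hat h-h_0)\|^2\lesssim\delta_n^2,\qquad \|\hat h-h_0\|^2\lesssim\delta_n^{2\well(\beta_h\wedge\beta_g')}.
$$
\item Without Assumption~\ref{a:posed}, the choice $\mu'=\delta_n^{2/(1+a)}$, $\mu=\{\delta_n^2(\mu')^b\}^{1/(1+b)}$ gives
$$
\|T_h(\hat h-h_0)\|^2\lesssim\delta_n^{2\well(\beta_g')},\qquad \|\hat h-h_0\|^2\lesssim\delta_n^{2\well(\beta_h)\well(\beta_g')}.
$$
\end{enumerate}
\end{corollary}

The first part contains Corollary~5 of MS. The second part shows that, when relative well posedness fails, the simultaneous estimator still attains the rates that their Corollary~4 gives for the sequential estimator.

\subsection{Comparison of hypotheses}\label{sec:compare}

\textbf{Conditions removed.} Theorem~\ref{thm:sim} does not use relative completeness, the source condition for $g_0$ with respect to $T_g$, or either form of relative alignment (Assumptions~7, 8, A.1, and~A.2 of MS). Relative completeness requires $S$ to have closed range, which rules out every compact operator of infinite rank.

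\begin{example}[Gaussian data]
Let $(A,C,C')$ be jointly normal standardized scalars. Let $\rho_A$ and $\rho'$ be the correlations of $A$ with $C$ and $C'$, with $0<|\rho_A|\leq|\rho'|<1$. As MS note, Mehler's formula diagonalizes $T_g^*T_g$ and $S^*S$ in the Hermite basis, with eigenvalues $\rho_A^{2j}$ and $(\rho')^{2j}$. Hence $\kappa\leq1$, although the range of $S$ is not closed.
\end{example}

\textbf{Conditions made explicit.} We state several conditions that MS use in their proofs but omit from their theorems.
\begin{enumerate}
\item Their Lemma~D.1 treats $Y$ as bounded, and their Lemma~C.2 centers $\G$ at $g_0\in\G$.
\item Their Lemmas~C.6, D.4, and~E.2 use unconstrained first order conditions, so the function spaces are taken to contain the population Tikhonov solution. The infima in our theorems are $O(R_n)$ under that form of correct specification too, so all of our conclusions persist; see Remark~\ref{rem:tikhonov}.
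\item Their Lemma~D.1 assumes a critical radius for $\G\times\F$, a space missing from the list in their Theorem~2.
\end{enumerate}

The last omission must be repaired. For the same reason, we do not recover the last sentence of their Theorem~1, which asserts the projected rate without a condition on $\HH\times\F$. The argument for that sentence discards a term with coefficient $(3\mu-1)/2$, which is negative for small $\mu$.

\begin{proposition}[Product spaces cannot be omitted]\label{prop:counter}
There are correctly specified spaces, depending on $n$, with $\mu'=\mu=\delta_n=4n^{-1/4}$ and $R_n=O(n^{-1/2})$, for each of the following cases.
\begin{enumerate}
\item The conditions of Theorem~\ref{thm:sim} hold except the one on $\G\times\F$, as do all conditions listed in Theorem~2 of MS. Yet $\|T(\hat h-h_0,\hat g-g_0)\|^2\geq n^{-5/12}/16$ with probability tending to one.
\item The conditions of Theorem~\ref{thm:seq} hold except the one on $\HH\times\F$, and $\hat g=g_0$. Yet $\|T_h(\hat h-h_0)\|^2\geq n^{-5/12}/16$ with probability tending to one.
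\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

The simultaneous objective sees the projected error of $h$ only after the projected error of $g$ has been subtracted from it. Relative well posedness says that the first equation already controls what was subtracted. Once it is added back, the two inverse problems can be treated separately. Our rates saturate at source exponent one, as do those of MS, and we make no claim that they are optimal.

\appendix

\section{Three lemmas for a single inverse problem}\label{sec:tools}

\subsection{Concentration}

We use two textbook facts. Let $\ell(w,\cdot)$ be $\Lambda$-Lipschitz with $\ell(w,0)=0$. Write $\ell_q=\ell\{W,q(W)\}$ and $Z=\sup_q|(\E_n-\E)\ell_q|$, where $q$ ranges over some uniformly bounded space. Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{ledoux1991} give
\begin{equation}\label{eq:contraction}
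\E(Z)\leq4\Lambda\,\E\Big\{\sup_q\Big|\frac1n\sum_{i=1}^n\epsilon_iq(W_i)\Big|\Big\}.
\end{equation}
If $|\ell_q|\leq M$ and $\|\ell_q\|\leq\sigma$ for all $q$, then Talagrand's inequality \citep[Theorem~2.3]{bousquet2002} gives, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:talagrand}
Z\leq2\E(Z)+\sigma(2x/n)^{1/2}+3Mx/n.
\end{equation}

\begin{lemma}[Localization]\label{lem:conc}
Let $\Q$ be bounded by two and satisfy Assumption~\ref{a:critical}. Let $\ell(w,\cdot)$ be $O(1)$-Lipschitz on $[-2,2]$ with $\ell(w,0)=0$. With probability at least $1-\zeta/8$, for all $q\in\Q$,
$$
|(\E_n-\E)\ell_q|\lesssim\delta_n\|q\|+\delta_n^2.
$$
\end{lemma}

\begin{proof}
For $r\geq\delta_n$, let $Z_r$ be the supremum $Z$ over $q\in\textsc{star}(\Q)$ with $\|q\|\leq r$. Rescaling by $\delta_n/r$ shows that $\mathcal R_n\{\textsc{star}(\Q),r\}\leq r\delta_n$. Inserting absolute values at most doubles this quantity, since the space contains zero. Hence $\E(Z_r)\lesssim r\delta_n$ by \eqref{eq:contraction}.

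Consider the radii $\delta_n,2\delta_n,4\delta_n,\dots$, stopping at the first that exceeds two. There are $N\lesssim\ln(n)$ of them, so $x=\ln(8N/\zeta)\lesssim n\delta_n^2$. Apply \eqref{eq:talagrand} with $\sigma\lesssim r$ and $M\lesssim1$, and take a union bound. With probability at least $1-\zeta/8$, $Z_r\lesssim r\delta_n$ at all $N$ radii. For each $q$, one of them satisfies $\|q\|\leq r\leq2\|q\|+\delta_n$.
\end{proof}

\subsection{Loss and penalty}

The other two lemmas are deterministic.

\begin{lemma}[Loss]\label{lem:loss}
Let $e$ be a bounded function of $W$ with $m=\E(e|C)\in\F$. Suppose that $|(\E_n-\E)(2ef-f^2)|\lesssim\rho\|f\|+\rho^2$ for all $f\in\F$. Then
$$
\tfrac12\|m\|^2-O(\rho^2)\leq\sup_{f\in\F}\E_n(2ef-f^2)\leq2\|m\|^2+O(\rho^2).
$$
The same holds with $(C',\F')$ in place of $(C,\F)$.
\end{lemma}

\begin{proof}
By AM-GM, $\E_n(2ef-f^2)$ is within $\frac12\|f\|^2+O(\rho^2)$ of $2\langle m,f\rangle-\|f\|^2$. For the lower bound, take $f=m$. For the upper bound, use $2\langle m,f\rangle-\frac12\|f\|^2\leq2\|m\|^2$.
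\end{proof}

\begin{lemma}[Penalty]\label{lem:pen}
Let $q_0=(K^*K)^{\beta/2}w$ for a linear contraction $K$ and $\beta>0$. Let $s=\min(\beta,1)$ and $\mu=O(1)$. Suppose that $q=q_0+x$ satisfies
$$
\|Kx\|\leq\lambda d,\qquad \mu^{1/2}\|x\|\leq d,\qquad |(\E_n-\E)q^2|\lesssim\delta_n\|q\|+\delta_n^2
$$
for some $\lambda\geq1$ and $d\geq0$. Then, with $\rho^2=\lambda^{2s}\mu^{1+s}\|w\|^2+\delta_n^2$,
$$
\mu\{\E_n(q^2)-\|q_0\|^2\}=\mu\|x\|^2+O(\rho d+\rho^2).
$$
\end{lemma}

\begin{proof}
The remainder is $2\mu\langle q_0,x\rangle+\mu(\E_n-\E)q^2$. Let $\nu$ be the spectral measure of $K^*K$ at $x$, which is a measure on $[0,1]$ of mass $\|x\|^2$. H\"older's inequality gives the interpolation inequality
$$
\|(K^*K)^{\beta/2}x\|^2=\int t^\beta\,\mathrm d\nu\leq\int t^s\,\mathrm d\nu\leq\|Kx\|^{2s}\|x\|^{2(1-s)}.
$$
Therefore, by Cauchy-Schwarz and the first two hypotheses,
\begin{equation}\label{eq:cross}
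\mu|\langle q_0,x\rangle|=\mu|\langle w,(K^*K)^{\beta/2}x\rangle|\leq\mu\|w\|(\lambda d)^s(\mu^{-1/2}d)^{1-s}\leq\rho d.
\end{equation}
Since $\|q\|\leq\|x\|+\|w\|$, the other term is $O\{\delta_n(\mu\|x\|+\mu\|w\|+\mu\delta_n)\}$. This is $O(\rho d+\rho^2)$ because $\delta_n\leq\rho$, $\mu\|x\|\lesssim d$, and $\mu\|w\|\lesssim\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:seq}}\label{sec:proof1}

Work on the event where Lemma~\ref{lem:conc} holds for the five families $hf$, $g_0f$, $f^2$, $(g-g_0)^2$, and $h^2$. Fix $h\in\HH$, and write $u=\hat g-g_0$, $v=h-h_0$, $D=D(h)$, and $\rho=R_n^{1/2}$.

On this event, $\E_n(u^2)\lesssim\rho^2$ and $\E_n(f^2)\lesssim\|f\|^2+\rho^2$. By Cauchy-Schwarz, $|(\E_n-\E)uf|\lesssim\rho\|f\|+\rho^2$. The deviations of $hf$, $g_0f$, and $f^2$ obey the same bound, since $\|hf\|\leq\|f\|$. So Lemma~\ref{lem:loss} applies to $e=h-g_0-u$, with $m=T_hv+T_gu\in\F$. Since $\|T_gu\|\leq\rho$, we have $\|m\|^2=\|T_hv\|^2+O(\rho D+\rho^2)$.

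Add the conclusion of Lemma~\ref{lem:pen} with $(K,\lambda,d)=(T_h,1,D)$, and use $O(\rho D)\leq\frac14D^2+O(\rho^2)$. For every $h\in\HH$,
$$
\tfrac14D(h)^2-O(R_n)\leq L(\hat g,h)+\mu\E_n(h^2)-\mu\|h_0\|^2\leq3D(h)^2+O(R_n).
$$
The middle expression is minimized by $\hat h$. Hence $D(\hat h)^2\leq12D(h)^2+O(R_n)$ for every $h\in\HH$. \qed

\section{Proof of Theorem~\ref{thm:sim}}\label{sec:proof2}

With probability at least $1-\zeta$, Lemma~\ref{lem:conc} holds for the eight families $hf$, $gf$, $f^2$, $gf'$, $Yf'$, $(f')^2$, $g^2$, and $h^2$. Work on this event. Fix $g\in\G$ and $h\in\HH$, and write $u=g-g_0$, $v=h-h_0$, and $\Delta=\Delta(g,h)$.

\begin{enumerate}
\item \emph{Coupling.} Let $P=S^*S+\mu'I$. The operator $P^{-1/2}T_g^*T_gP^{-1/2}$ is self adjoint, so its norm equals its spectral radius. It is similar to $P^{-1}T_g^*T_g$, so that radius is at most $\kappa^2$. Evaluating its quadratic form at $P^{1/2}u$ gives $\|T_gu\|^2\leq\kappa^2(\|Su\|^2+\mu'\|u\|^2)$. Hence
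\begin{equation}\label{eq:coupling}
\|T_hv\|\leq\|T(v,u)\|+\|T_gu\|\leq(1+\kappa)\Delta.
\end{equation}

\item \emph{Losses.} By \eqref{eq:model} and closedness, $\E(g-Y|C')=Su\in\F'$ and $\E(h-g|C)=T(v,u)\in\F$. Multiplying by $g$ or $h$ does not increase norms, so Lemma~\ref{lem:loss} applies to both residuals with $\rho=\delta_n$. Writing $V=\|Su\|^2+\|T(v,u)\|^2$,
$$
\tfrac12V-O(\delta_n^2)\leq L'(g)+L(g,h)\leq2V+O(\delta_n^2).
$$

\item \emph{Penalties.} Apply Lemma~\ref{lem:pen} to $g$ with penalty $\mu'$ and $(K,\lambda,d)=(S,1,\Delta)$. By \eqref{eq:coupling}, it also applies to $h$ with penalty $\mu$ and $(K,\lambda,d)=(T_h,1+\kappa,\Delta)$. Writing $c_0=\mu'\|g_0\|^2+\mu\|h_0\|^2$,
$$
\mu'\E_n(g^2)+\mu\E_n(h^2)-c_0=\mu'\|u\|^2+\mu\|v\|^2+O(R_n^{1/2}\Delta+R_n).
$$

\item \emph{Comparison.} Let $J(g,h)$ be the objective of Algorithm~\ref{algo:sim}. Add the last two displays, and use $O(R_n^{1/2}\Delta)\leq\frac14\Delta^2+O(R_n)$. For every $g\in\G$ and $h\in\HH$,
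$$
\tfrac14\Delta(g,h)^2-O(R_n)\leq J(g,h)-c_0\leq3\Delta(g,h)^2+O(R_n).
$$
Since $J(\hat g,\hat h)\leq J(g,h)$, we conclude that $\Delta(\hat g,\hat h)^2\leq12\Delta(g,h)^2+O(R_n)$. The four particular bounds follow from $\Delta(g_0,h_0)=0$. \qed
\end{enumerate}

\section{Proofs of the remaining claims}\label{sec:rest}

\subsection{Optimized rates and alternative conventions}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Both choices give $R_n\lesssim\delta_n^2$; for the second, use $(1+\kappa)^2\leq4/\mu'$. By Theorem~\ref{thm:sim} and \eqref{eq:coupling}, $\|T_h(\hat h-h_0)\|^2\lesssim(1+\kappa)^2\delta_n^2$ and $\|\hat h-h_0\|^2\lesssim\delta_n^2/\mu$. The first part follows by substitution. For the second, $\delta_n^2/\mu'=\delta_n^{2a/(1+a)}$ and $\delta_n^2/\mu=(\delta_n^2/\mu')^{b/(1+b)}$.
\end{proof}

\begin{remark}[Spaces that contain the Tikhonov solution]\label{rem:tikhonov}
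The population solution $(g_*,h_*)$ used by MS minimizes
$$
\|S(g-g_0)\|^2+\|T(h-h_0,g-g_0)\|^2+2\mu'\|g\|^2+2\mu\|h\|^2
$$
without constraints. Compare its value with the value at $(g_0,h_0)$. Then use \eqref{eq:cross} and \eqref{eq:coupling}, which involve neither the sample nor the function spaces:
$$
\Delta(g_*,h_*)^2\leq4\mu'|\langle g_0,g_*-g_0\rangle|+4\mu|\langle h_0,h_*-h_0\rangle|\leq8R_n^{1/2}\Delta(g_*,h_*).
$$
So the infimum in Theorem~\ref{thm:sim} is at most $64R_n$ if $g_*\in\G$ and $h_*\in\HH$. Likewise, the infimum in Theorem~\ref{thm:seq} is at most $16R_n$ if $\HH$ contains the minimizer of $\|T_h(h-h_0)\|^2+2\mu\|h\|^2$.
\end{remark}

\begin{remark}[Centered critical radii]
Assumption~\ref{a:critical} may be placed on $\HH-h_c$ instead of $\HH$, for a fixed $h_c\in\HH$. Lemma~\ref{lem:conc} then gives
$$
|(\E_n-\E)(h^2-h_c^2)|\lesssim\delta_n(\|h-h_0\|+\|h_c-h_0\|+\delta_n).
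$$
The term $\mu(\E_n-\E)h_c^2$ does not depend on $h$, so it cancels in the comparison. The proofs go through with $\mu^2\|h_c-h_0\|^2$ added to $R_n$. This addition is zero if $h_c=h_0$, and $O(R_n)$ if $h_c=h_*$ by Remark~\ref{rem:tikhonov}. The same applies to $\G$ in Theorem~\ref{thm:sim}.
\end{remark}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $n$ be large and $t=n^{-1/12}$, so that $\delta_n=4t^3$.
\begin{enumerate}
\item \emph{Design.} Let $C=C'$ be uniform on $[0,1]$, let $\xi$ be an independent random sign, and set $A=B=(C,\xi)$ and $Y=\frac12$. Then $S=T_h=-T_g$ maps onto $\mathbb L_2(C)$, so $\kappa\leq1$ and relative completeness holds. Moreover $g_0=h_0=\frac12$, and every source condition holds with $\beta=1$ and $w=\frac12$. Thus $R_n=O(t^6)$, with our definition or that of MS.

\item \emph{Spaces.} Let $E=\{C\leq t^5\}$, $m=\frac141_E+t^31_{E^c}$, $\F=\{0,-m\}$, $\F'=\{0\}$, and
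$$
\mathcal D=\{\xi\psi(C)1_E+t^2\xi1_{E^c}:\psi\text{ continuous},\ |\psi|\leq\tfrac14\}.
$$
In the first case, take $\G=\{\frac12\}\cup(\frac12+\mathcal D)$ and $\HH=\{\frac12,\frac12-m\}$. In the second, take $\G=\{\frac12\}$ and $\HH=\{\frac12\}\cup(\frac12-m-\mathcal D)$, so that the two algorithms coincide. Members of $\mathcal D$ have mean zero given $C$. Hence closedness holds, and $T(h-h_0,g-g_0)=T_h(h-h_0)=-m$ whenever $h\neq h_0$. Relative alignment is a condition on pairs in $\F'$ and pairs in $\F$. It is automatic when the two functions are equal or one is zero, which covers all pairs here.

\item \emph{Critical radii.} A space $\Q$ with at most two nonzero members has $\mathcal R_n\{\textsc{star}(\Q),\delta\}\leq2\delta n^{-1/2}$. This covers every required space, centered at the truth or not, except $\G$ and $\G-g_0$ in the first case and $\HH$ and $\HH-h_0$ in the second. In each of those, a nonzero member $q$ is bounded by one, and $q1_{E^c}$ is one of at most two functions, each of norm at least $t^2/2$. So $\|cq\|\leq\delta$ forces $c\leq2\delta t^{-2}$. Splitting over $E^c$ and $E$,
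$$
\mathcal R_n\{\textsc{star}(\Q),\delta\}\leq2\delta n^{-1/2}+2\delta t^{-2}t^5\leq4t^3\delta,
$$
which verifies Assumption~\ref{a:critical}.

\item \emph{Minimizers.} The sample values of $(g,h)$ range over a compact set, so minimizers exist. We have $\E_n(1_E)=t^5\{1+o_p(1)\}$ and $\E_n(\xi1_{E^c})=O_p(t^6)$. Therefore, uniformly over $g\in\G$ and $h\in\HH\setminus\{h_0\}$,
$$
\E_n(g^2)=\tfrac14+O_p(t^4),\qquad \E_n(h^2)=\tfrac14-t^3+O_p(t^4).
$$
With probability tending to one, every pair with $h\neq h_0$ thus has a smaller penalty than every pair with $h=h_0$. Since $L'=0$ and $L\geq0$, it remains to find a pair with $h\neq h_0$ and $L(g,h)=0$.

The $C_i$ are almost surely distinct, so some $d\in\mathcal D$ has $\psi(C_i)=-\xi_i/4$ for all $i$. In both cases there is a pair with $h\neq h_0$ and $h-g=-m-d$. Against this pair, the adversary's payoff from $f=-m$ is
$$
\E_n(m^2+2dm)=-\tfrac1{16}\E_n(1_E)+O_p(t^6).
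$$
With probability tending to one the payoff is negative, so $L(g,h)=0$. Then $\hat h\neq h_0$, and the projected error is $\|m\|^2\geq t^5/16$. \qedhere
\end{enumerate}
\end{proof}

\end{document}
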